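# A Short Proof of the Corrected One-Shot Inner Bound for Distributed Instrument Simulation with Quantum Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters and a receiver share a finite-dimensional state $\rho^{A_1A_2C}$. Using bit pipes and pairwise common randomness, they must reproduce the action of a separable instrument on $A_1A_2$, with the outcome delivered to the receiver. Bernard and Padakandla stated a one-shot inner bound for this task and derived it from Sen's tilting-based simultaneous decoder. Their statement needs one correction: the printed region omits an inequality that arises when the binning rates are eliminated, and we show that the bound is false without it. With that inequality restored, we give a short, self-contained proof that keeps the information quantities, the additive terms and the smoothing parameter $\lambda\eta^6$ for error $\eta$. Both encoders and the decoder come from Uhlmann's theorem. The decoder is analyzed by splitting a Gram matrix according to error patterns, so noncommuting tests never have to be intersected.

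## I. Introduction

Winter's measurement compression theorem [2] determines how much communication and common randomness are needed to reproduce a measurement at a distance. It has been extended to receivers with quantum side information (QSI) [3], to the one-shot regime [4], [5], and to distributed measurements [6]. Bernard and Padakandla [1] combine these three features and also require the post-measurement systems to be preserved. Our subject is their one-shot inner bound [1, Theorem 1]. We do not treat their asymptotic bound for coset codes.

In this problem Alice$_1$, Alice$_2$ and Charlie hold $A_1$, $A_2$ and $C$. Alice$_i$ sends $R_i$ bits to Charlie and shares $C_i$ random bits with him. The argument in [1] imposes covering and packing constraints on these rates and on two auxiliary binning rates, which it then eliminates. Theorem 1 below shows that every quadruple for which those constraints can be met is achievable. The elimination yields one more inequality than is printed in [1], namely (5) below. This inequality does not affect the first-order IID rates. In one shot it cannot be dropped: Proposition 1 gives a counterexample to the printed statement.

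Let us review the existing route to the bound. The proof in [1], like the later treatment in [7], uses likelihood instruments, proxy states, Sen's multiparty covering lemma [8] and Sen's simultaneous decoder [9]. The decoder is the hard part. Charlie has three noncommuting tests, one for each way a pair of indices can be wrong. Sen merges them by enlarging the space and tilting both states and subspaces. The simplest version known to us is Wilde's [10]. It attaches auxiliary labels to the states, estimates a span of tilted subspaces, applies Cheng's trace inequality to a pretty-good measurement, and removes the labels again. Kubo and Nagaoka [11] decode directly from one test against a combined alternative, but they rely on [9] when three separate tests are given.

Our proof never merges the tests. Let $\tau_b$ be Charlie's weighted state when the index pair is $b$. Decoding succeeds when the Gram matrix with blocks $\sqrt{\tau_b}\sqrt{\tau_{b'}}$ is nearly block diagonal. Each off-diagonal block has exactly one error pattern, so only the test $T$ for that pattern is inserted:
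$$\sqrt{\tau_b}\sqrt{\tau_{b'}}=\sqrt{\tau_b}\,T\sqrt{\tau_{b'}}+\sqrt{\tau_b}\,(I-T)\sqrt{\tau_{b'}} .$$
The first terms give the classical union bound. The second terms are small in trace norm, because selecting the blocks of one pattern is a signed sum of at most four pinchings. Uhlmann's theorem then supplies an isometry that finds $b$ and also preserves the state (Lemma 3). The argument uses no tilting, no auxiliary labels, no Hayashi–Nagaoka or Cheng inequality, and no gentle measurement lemma.

We close with the origins of the tools. The random code and the inverse-free encoding maps are those of [1], and step (i) of our analysis is a vector form of the operator sliding used there. Obtaining protocols from Uhlmann's theorem [17] is standard. Lemma 2 is Sen's covering lemma, which we reprove by the mean-zero decomposition of [8], [12], [13]. Bounding discrimination errors by off-diagonal Gram blocks is familiar from [14]–[16]. The format of Lemma 3, with a fixed ensemble and one test per error pattern, follows [10]. Our contributions are the proof of Lemma 3, the passage from conditional tests to unconditional codebooks in Lemma 4, and Proposition 1.

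## II. Preliminaries and Problem Statement

### A. Notation

Spaces are finite-dimensional, alphabets are finite, logarithms are binary, and $[n]=\{1,\dots,n\}$. Dropping the sender index aggregates the two senders: $w=(w_1,w_2)$, $B=B_1B_2$, $M=M_1M_2$, and so on. Identity factors are suppressed. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. A *test* is an operator $T$ with $0\le T\le I$.

For states $\alpha,\gamma$ and $\epsilon\in(0,1)$ we use the divergences of [7]–[9]:
$$D_2^\epsilon(\alpha\|\gamma)=\min_{\|\alpha'-\alpha\|_1\le\epsilon}\log\|\gamma^{-1/4}\alpha'\gamma^{-1/4}\|_2^2,\qquad D_H^\epsilon(\alpha\|\gamma)=-\log\min_{\operatorname{Tr}T\alpha\ge1-\epsilon}\operatorname{Tr}T\gamma .$$
Here $\alpha'$ ranges over subnormalized states supported within the support of $\gamma$, and $T$ ranges over tests. The quantity $I_2^\epsilon(A:A')_\sigma$ is $D_2^\epsilon(\sigma^{AA'}\|\sigma^A\otimes\sigma^{A'})$. For classical $U$,
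$$I_H^\epsilon(A:A'|U)_\sigma=D_H^\epsilon\Big(\sigma^{UAA'}\Big\|\sum_up(u)|u\rangle\langle u|\otimes\sigma_u^A\otimes\sigma_u^{A'}\Big).$$

One piece of algebra serves for both covering and packing. For commuting idempotent linear maps $\Pi_1,\dots,\Pi_r$ and $S\subseteq[r]$, put
$$\Delta_S=\prod_{i\in S}(\mathrm{id}-\Pi_i)\prod_{i\notin S}\Pi_i .\tag{1}$$
Then $\sum_S\Delta_S=\mathrm{id}$. If every $\Pi_i$ is a contraction for some norm, then $\Delta_S$ increases that norm by a factor of at most $2^{|S|}$.

### B. Instruments and Simulation Protocols

**Definition 1.** An *instrument* is a finite family of completely positive maps whose sum preserves the trace. We identify it with the channel that also records the outcome. An instrument $\mathcal J=\{\mathcal J_y\}$ from $A_1A_2$ to $B_1B_2$ is *separable* if
$$\mathcal J_y=\sum_wp(y|w)\,\mathcal I^{(1)}_{w_1}\otimes\mathcal I^{(2)}_{w_2}\tag{2}$$
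for some instruments $\mathcal I^{(i)}$ from $A_i$ to $B_i$ and some stochastic matrix $p_{Y|W}$.

Stacking Kraus operators gives $\mathcal I^{(i)}_{w_i}(\cdot)=\operatorname{Tr}_{E_i}V_{w_i}(\cdot)V_{w_i}^\dagger$, where $V_{w_i}:A_i\to B_iE_i$ and $\sum_{w_i}V_{w_i}^\dagger V_{w_i}=I$. We enlarge $E_i$ so that $\dim A_i\le\dim B_iE_i$. Fix a purification $|\varphi\rangle^{XA_1A_2C}$ of $\rho^{A_1A_2C}$. The target state is $\mathcal T=\mathcal J(|\varphi\rangle\langle\varphi|)$, on $XBCY$.

**Definition 2.** In a *protocol*, Alice$_i$ and Charlie share a uniform index $k_i\in[K_i]$, with $k_1$ and $k_2$ independent. Alice$_i$ applies an instrument from $A_i$ to $B_i$ that depends on $k_i$, and sends its outcome $m_i\in[M_i]$. Charlie applies an instrument from $C$ to $C$ that depends on $(k,m)$ and has outcome $Y$. Let $\widetilde{\mathcal T}$ be the resulting state of $XBCY$, averaged over $k$. The action of $\mathcal J$ on $\rho$ can be *$\eta$-simulated with cost* $(R_1,R_2,C_1,C_2)$ if some protocol has $\log M_i\le R_i$, $\log K_i\le C_i$ and $\|\widetilde{\mathcal T}-\mathcal T\|_1\le\eta$.

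Every protocol has error at most $2$, so only $\eta\le2$ is of interest.

## III. Multi-Party Instrument Simulation

We first specify the test channels over which the bound is taken.

**Definition 3.** A *test channel* consists of instruments $\mathcal I^{(1)},\mathcal I^{(2)}$ and a stochastic matrix $p_{YU|W}$ such that (2) holds and $W_1,W_2$ are conditionally independent given $U$. Here the law $p(w)$ and the states $\sigma_w$ on $XBC$ are defined by $p(w)\sigma_w=(\mathcal I^{(1)}_{w_1}\otimes\mathcal I^{(2)}_{w_2})(|\varphi\rangle\langle\varphi|)$. We set
$$\sigma=\sum_{w,y,u}p(w)p(y,u|w)\,\sigma_w\otimes|w,y,u\rangle\langle w,y,u|,\qquad\sigma^{(i)}=\mathcal I^{(i)}(|\varphi\rangle\langle\varphi|).$$

Let $p_i$ be the law of $W_i$. Letters with $p_i(w_i)=0$ are ignored, and $\sigma_w$ is an arbitrary state when $p(w)=0$. We write
$$q=p_1\times p_2,\qquad q_S=\prod_{i\in S}p_i,\qquad a(w)=\frac{p(w)}{q(w)},\qquad\rho_w=\operatorname{Tr}_{XB}\sigma_w .$$

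### A. Simulation with IID Codes: The One-Shot Inner Bound

**Definition 4.** Given a test channel and $\epsilon\in(0,1)$, let $e=\log(1/\epsilon)$ and
$$h_{\{1\}}=I_H^\epsilon(W_1:W_2C|U)_\sigma,\quad h_{\{2\}}=I_H^\epsilon(W_2:W_1C|U)_\sigma,\quad h_{\{1,2\}}=I_H^\epsilon(W_1W_2:C|U)_\sigma .$$
For $i\in[2]$ define
$$\begin{aligned}
\mathsf B_i&=I_2^\epsilon(W_i:XA_{3-i}C)_{\sigma^{(i)}}+2e,&\mathsf B_{2+i}&=I_2^\epsilon(W_i:XBCY)_\sigma+2e,\\
\mathsf B_5&=D_2^\epsilon(\sigma^{WXBCY}\|\sigma^{W_1}\otimes\sigma^{W_2}\otimes\sigma^{XBCY})+2e,\\
\mathsf B_{5+i}&=h_{\{i\}}-2-e,&\mathsf B_8&=h_{\{1,2\}}-2-e .
\end{aligned}$$
Write $\Sigma=R_1+R_2+C_1+C_2$. Let $\mathscr A_\epsilon$ be the set of nonnegative quadruples satisfying
$$R_i>\mathsf B_i-\mathsf B_{5+i},\qquad R_i+C_i>\mathsf B_{2+i}-\mathsf B_{5+i}\qquad(i\in[2]),\tag{3}$$
$$\begin{aligned}R_1+R_2&>\mathsf B_1+\mathsf B_2-\mathsf B_8,&R_1+R_2+C_1&>\mathsf B_2+\mathsf B_3-\mathsf B_8,\\R_1+R_2+C_2&>\mathsf B_1+\mathsf B_4-\mathsf B_8,&\Sigma&>\max\{\mathsf B_3+\mathsf B_4,\mathsf B_5\}-\mathsf B_8 .\end{aligned}\tag{4}$$

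This is the region printed in [1].

**Theorem 1.** *Let $0<\eta\le2$ and $\epsilon=(\eta/37)^6$. Suppose that, for some test channel, $(R_1,R_2,C_1,C_2)\in\mathscr A_\epsilon$ and*
$$\Sigma>\mathsf B_5-\mathsf B_6-\mathsf B_7 .\tag{5}$$
*Then the action of $\mathcal J$ on $\rho^{A_1A_2C}$ can be $\eta$-simulated with cost $(R_1,R_2,C_1,C_2)$.*

**Remark 1.** Inequality (5) follows from (3) and (4) whenever $\mathsf B_8\le\mathsf B_6+\mathsf B_7$ or $\mathsf B_5\le\mathsf B_3+\mathsf B_4$. It is also redundant for the first-order IID rates, since the chain rule gives $I(W_1W_2:C|U)\le I(W_1:W_2C|U)+I(W_2:W_1C|U)$.

*Proof.* We use Lemmas 1–4, which are proved in the appendices. Put $\theta=\epsilon^{1/3}<1$.

*The binning rates.* Let $\ell_i=\max\{\mathsf B_i-R_i,\ \mathsf B_{2+i}-R_i-C_i\}$. Conditions (3)–(5) say exactly that
$$\ell_1<\mathsf B_6,\qquad\ell_2<\mathsf B_7,\qquad\max\{\ell_1+\ell_2,\ \mathsf B_5-\Sigma\}<\min\{\mathsf B_6+\mathsf B_7,\ \mathsf B_8\}.$$
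They are therefore equivalent to the existence of real numbers $\beta_1,\beta_2$ with
$$\ell_i<\beta_i<\mathsf B_{5+i},\qquad\mathsf B_5-\Sigma<\beta_1+\beta_2<\mathsf B_8 .\tag{6}$$
These are the covering and packing constraints in the proof in [1], except that we allow $\beta_i<0$. Set
$$M_i=\lfloor2^{R_i}\rfloor\ge2^{R_i-1},\qquad K_i=\lfloor2^{C_i}\rfloor\ge2^{C_i-1},\qquad L_i=\lceil\theta^22^{\beta_i}\rceil .$$
Draw independent codewords $w_i(k_i,m_i,b_i)\sim p_i$, indexed by $[K_i]\times[M_i]\times[L_i]$. Write $w(k,m,b)$ for the corresponding pair. Expectations are over this code. For a random vector $v$, let $\|v\|_{\mathbb E}=(\mathbb E\|v\|^2)^{1/2}$.

*The encoder instruments.* Fix $k$, which we mostly omit from the notation. Define
$$\widetilde J_i=\sum_{m_i,b_i}\frac{V_{w_i(k_i,m_i,b_i)}}{\sqrt{M_iL_i\,p_i(w_i(k_i,m_i,b_i))}}\otimes|m_i,b_i\rangle,\qquad\text{so that}\quad\mathbb E\,\widetilde J_i^\dagger\widetilde J_i\le I.\tag{7}$$
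The marginal of $\widetilde J_i|\varphi\rangle$ on $XA_{3-i}C$ is the average of the conditional states of $\sigma^{(i)}$ at $M_iL_i$ independent samples of $W_i$. By (6), $2^{\mathsf B_i-2e}/(M_iL_i)\le2\theta^4$. By Lemma 2 with $r=1$, the expected trace-norm distance between this marginal and that of $|\varphi\rangle$ is at most $2\theta^3+\sqrt2\,\theta^2\le4\theta^2$. Lemma 1 therefore gives an isometry $J_i$ on $A_i$, depending only on $k_i$ and Alice$_i$'s codewords, such that
$$\|(J_i-\widetilde J_i)|\varphi\rangle\|_{\mathbb E}\le2\theta .\tag{8}$$
Alice$_i$ applies $J_i$, measures and sends $m_i$, keeps $B_i$, and discards the rest.

*The decoder instruments.* Take the tests $T^S_w$ of Lemma 4 with $\delta=\theta^2$. For each $(k,m)$, apply Lemma 3 to
$$\tau_b=\frac{a(w(k,m,b))}{L}\,\rho_{w(k,m,b)},\qquad T_b^S=T^S_{w(k,m,b)},\qquad b\in[L_1]\times[L_2].\tag{9}$$
Call the resulting isometry $Q_m$. Charlie applies $Q_m$ to $C$, measures the new register to obtain $\hat b$, and draws $Y$ from $p(\,\cdot\,|w(k,m,\hat b))$.

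*Analysis outline.* Let $Q=\sum_mQ_m\otimes|m\rangle\langle m|$ and
$$|\xi_{m,b}\rangle=\frac{(V_{w_1}\otimes V_{w_2})|\varphi\rangle}{\sqrt{ML\,q(w)}}\quad\text{at }w=w(k,m,b).$$
Thus $(\widetilde J_1\otimes\widetilde J_2)|\varphi\rangle=\sum_{m,b}|\xi_{m,b}\rangle|m,b\rangle$. We compare the actual vector with an ideal one in which Charlie holds a copy of $b$:
$$\psi_k=Q(J_1\otimes J_2)|\varphi\rangle,\qquad\chi_k=\sum_{m,b}|\xi_{m,b}\rangle|m,b\rangle|b\rangle .$$
Here $\|\psi_k\|=\|\chi_k\|_{\mathbb E}=1$. Let $\Phi_k$ be the channel that measures $m$ and Charlie's new register, draws $Y$ as above, and keeps only $XBCY$. Then $\widetilde{\mathcal T}=K^{-1}\sum_k\Phi_k(\psi_k\psi_k^\dagger)$. The ideal vectors give
$$\mathcal T_1:=\frac1K\sum_k\Phi_k(\chi_k\chi_k^\dagger)=\frac1{KML}\sum_{k,m,b}f(w(k,m,b)),\qquad f(w)=a(w)\,\sigma_w\otimes\sum_yp(y|w)|y\rangle\langle y| .$$
Steps (i) and (ii) show that $\psi_k$ is close to $\chi_k$. Step (iii) shows that $\mathcal T_1$ is close to $\mathcal T$.

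*(i) Encoding.* We have
$$J_1\otimes J_2-\widetilde J_1\otimes\widetilde J_2=(J_1-\widetilde J_1)\otimes J_2+\widetilde J_1\otimes(J_2-\widetilde J_2).$$
In the first term, $J_2$ is an isometry. In the second, $\widetilde J_1$ is independent of $J_2-\widetilde J_2$, so we may average over it first using (7). Hence (8) gives
$$\|(J_1\otimes J_2-\widetilde J_1\otimes\widetilde J_2)|\varphi\rangle\|_{\mathbb E}\le4\theta .\tag{10}$$

*(ii) Packing.* Consider the quantities $t,\alpha_S,\nu$ of Lemma 3 for the data (9). The factor $a$ converts $q$ into $p$. Thus $\mathbb Et=1$ and, by (16), $\mathbb E\alpha_S\le2\theta^3+4\theta^2\le6\theta^2$.

For each $b'$, the number of indices $b$ that differ from it exactly on a nonempty set $S$ is
$$\prod_{i\in S}(L_i-1)\le\prod_{i\in S}\theta^22^{\beta_i}\le\tfrac14\theta^5\,2^{h_S},$$
by (6). For such a $b$, condition on $w(k,m,b')$. The components of $w(k,m,b)$ in $S$ then have law $q_S$, and the others are fixed. So (17) gives $\mathbb E\operatorname{Tr}T_b^S\tau_{b'}\le\theta^{-4}2^{-h_S}\,\mathbb E\operatorname{Tr}\tau_{b'}$. Summing over $b$, $b'$ and the three patterns yields $\mathbb E\nu\le3\theta/4$.

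The marginal of $|\xi_{m,b}\rangle$ on $C$ is $\tau_b/M$, and the vectors $|m,b\rangle$ are orthonormal. Therefore $\|Q(\widetilde J_1\otimes\widetilde J_2)|\varphi\rangle-\chi_k\|^2$ is the average over $m$ of the left side of (14). By Lemma 3 and Cauchy–Schwarz,
$$\|Q(\widetilde J_1\otimes\widetilde J_2)|\varphi\rangle-\chi_k\|_{\mathbb E}^2\le\tfrac34\theta+(4+4+8)\sqrt6\,\theta\le40\theta .\tag{11}$$

*(iii) Covering.* We have $\sum_wq(w)|w\rangle\langle w|\otimes f(w)=\sigma^{WXBCY}$ and $\sigma^{XBCY}=\mathcal T$. Apply Lemma 2 with $r=2$ and $n_i=K_iM_iL_i\ge\frac14\theta^22^{R_i+C_i+\beta_i}$. By (6), the ratio $2^{d_S}/n_S$ is at most $4\theta^4$ when $|S|=1$, and at most $16\theta^2$ when $|S|=2$. Hence
$$\mathbb E\|\mathcal T_1-\mathcal T\|_1\le8\theta^3+4\theta^2+4\theta\le16\theta .\tag{12}$$

Finally, $\|\psi\psi^\dagger-\chi\chi^\dagger\|_1\le(\|\psi\|+\|\chi\|)\|\psi-\chi\|$ for any two vectors, and $\Phi_k$ contracts trace distance. Cauchy–Schwarz and (10)–(12) give
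$$\mathbb E\|\widetilde{\mathcal T}-\mathcal T\|_1\le2\big(4\theta+\sqrt{40\theta}\big)+16\theta\le37\sqrt\theta=\eta .$$
Some realization of the code therefore has error at most $\eta$. ∎

### B. The Printed Region: A Counterexample

**Proposition 1.** *Let $0<\eta<1/8$ and $0<\epsilon<1$. There are a state, a separable instrument, a test channel and a quadruple in $\mathscr A_\epsilon$ for which $\eta$-simulation is impossible.*

So Theorem 1 fails without (5), whichever smoothing parameter is assigned to $\eta$. In the example, Charlie knows one of two files, but the transmitters do not know which. This makes $\mathsf B_8$ large without allowing either transmitter to compress her file.

*Proof.* Let $F_1,F_2\in\{0,1\}^{2n}$ and $\kappa\in[2]$ be independent and uniform. Alice$_i$ holds $F_i$, and Charlie holds $(\kappa,F_\kappa)$. The Alices also share $n$ Bell pairs. The reference $X$ purifies this state by holding a coherent copy of $(F_1,F_2,\kappa)$.

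The instrument $\mathcal I^{(i)}$ reads $F_i$ and applies a Pauli operator with uniform label $P_i\in\mathbb F_2^{2n}$ to Alice$_i$'s $n$ qubits. These qubits form $B_i$, and the outcome is $W_i=(F_i,P_i)$. The system $B_1B_2$ is left in the Bell basis state with label $G=P_1\oplus P_2$. Let $Y=(F_1,F_2,G)$, and define $\mathcal J$ by (2). Since $W_1$ and $W_2$ are independent, we take $U$ constant.

*A point of $\mathscr A_\epsilon$.* If a conditional state depends only on a uniform variable with $2^j$ values, then it is at most $2^j$ times the average state. The associated $D_2^\epsilon$ is then at most $j$. The relevant variable is $F_i$ for $\mathsf B_i$ and $\mathsf B_{2+i}$, and $(F_1,F_2,G)$ for $\mathsf B_5$. Also $h_{\{i\}}\ge0$, and checking Charlie's file against $F_\kappa$ shows that $h_{\{1,2\}}\ge2n$. Thus
$$\mathsf B_1,\dots,\mathsf B_4\le2n+2e,\qquad\mathsf B_5\le6n+2e,\qquad\mathsf B_6,\mathsf B_7\ge-2-e,\qquad\mathsf B_8\ge2n-2-e .$$
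With $c=3e+3$, the quadruple $R_1=R_2=2n+c$, $C_1=C_2=0$ satisfies (3) and (4).

*This point is not achievable for large $n$.* We use three textbook facts [19].

- Fano's inequality: a $j$-bit variable that can be guessed from an observation with error probability at most $s$ has conditional entropy at most $sj+1$.
- Continuity of entropy: two laws on $j$ bits at total variation distance at most $s$ have entropies within $sj+1$ of each other.
- Holevo's bound: measuring $n$ qubits yields at most $n$ bits of information about a classical variable.

Suppose a protocol achieves error $\eta$, with messages $Z=(Z_1,Z_2)$ and output $\hat Y$. Measure $X$ to obtain $(F,\kappa)$; this can be done before the protocol starts. At the end, measure $B_1B_2$ in the Bell basis and call the result $G$. Then $F$ is uniform, $\kappa$ is independent of $(F,Z,G)$, and $\hat Y$ is generated from $(Z,\kappa,F_\kappa)$.

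The law of $(F,G)$ is within total variation distance $\eta/2$ of uniform, so $H(G|F)\ge2n-3\eta n-1$. Moreover $\Pr[\hat Y\ne(F,G)]\le\eta/2$, so $H(G|FZ)\le\eta n+1$. Therefore
$$H(Z|F)\ge I(G:Z|F)\ge2n-4\eta n-2 .\tag{13}$$

Given $\kappa=2$, Charlie recovers $F_1$ from $(Z,F_2)$ with error probability at most $\eta$. The pair $(Z_2,F_2)$ is independent of $F_1$. Hence $I(F_1:Z_1|Z_2F_2)\ge2n-2\eta n-1$. Since $H(Z_1)\le2n+c$, it follows that
$$H(Z_1|Z_2F)\le c+2\eta n+1 .$$
The same bound holds for $H(Z_2|Z_1F)$. Given $F$, the message $Z_2$ is the outcome of a measurement on $n$ qubits, so $I(Z_1:Z_2|F)\le n$. Adding these three quantities gives $H(Z|F)\le n+2c+4\eta n+2$. Together with (13), this forces $(1-8\eta)n\le2c+4$, which fails for large $n$. ∎

## Appendix A. Two Standard Tools

### A. Uhlmann's Theorem without Normalization

We use the Powers–Størmer inequality [18]: $\|\sqrt P-\sqrt{P'}\|_2^2\le\|P-P'\|_1$ for all $P,P'\ge0$.

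**Lemma 1.** *Let $F:\mathcal K\to\mathcal H$ and $G:\mathcal K\to\mathcal H'$ be linear, with $\dim\mathcal H\le\dim\mathcal H'$. There is an isometry $J:\mathcal H\to\mathcal H'$ such that*
$$\|JF-G\|_2^2\le\|F^\dagger F-G^\dagger G\|_1 .$$
*Equivalently, for vectors $v\in\mathcal K\otimes\mathcal H$ and $v'\in\mathcal K\otimes\mathcal H'$, some isometry $J$ makes $\|Jv-v'\|^2$ at most the trace norm of the difference of their marginals on $\mathcal K$.*

*Proof.* Write $|F|=\sqrt{F^\dagger F}$. The singular value decomposition of $FG^\dagger$ gives an isometry $J$ with
$$\operatorname{Tr}JFG^\dagger=\|FG^\dagger\|_1=\big\||F||G|\big\|_1\ge\operatorname{Tr}|F||G| .$$
Thus $\|JF-G\|_2^2\le\big\||F|-|G|\big\|_2^2$, and Powers–Størmer applies. For the vector form, take $F$ and $G$ to be the coefficient matrices of $v$ and $v'$. Then $F^\dagger F$ and $G^\dagger G$ are the transposed marginals. ∎

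### B. Smooth Soft Covering

**Lemma 2** (after [8], [12], [13]). *Let $q=p_1\times\dots\times p_r$, and let $\omega^{WO}=\sum_wq(w)|w\rangle\langle w|\otimes f(w)$ be a state. For each $i$, draw $n_i$ samples from $p_i$, all independently. Let $\langle f\rangle$ be the average of $f$ over the resulting $n_1\cdots n_r$ tuples. With $q_S=\prod_{i\in S}p_i$, $n_S=\prod_{i\in S}n_i$ and $d_S=D_2^\epsilon(\omega^{W_SO}\|q_S\otimes\omega^O)$,*
$$\mathbb E\|\langle f\rangle-\omega^O\|_1\le\sum_{\emptyset\ne S\subseteq[r]}\Big(2^{|S|}\epsilon+\sqrt{2^{d_S}/n_S}\Big).$$

*Proof.* In (1), let $\Pi_i$ average a function over $w_i\sim p_i$. This is a contraction for the norm $\mathbb E_q\|\cdot\|_1$. Since $\Delta_\emptyset f=\omega^O$, it suffices to bound $\mathbb E\|\langle\Delta_Sf\rangle\|_1$ for each $S\ne\emptyset$.

For $H$ supported within the support of $\omega^O$, put $\|H\|_\omega=\|(\omega^O)^{-1/4}H(\omega^O)^{-1/4}\|_2$. Hölder's inequality gives $\|H\|_1\le\|H\|_\omega$. Let $f_S=(\prod_{i\notin S}\Pi_i)f$. Dephasing $W_S$ in an optimizer for $d_S$ increases neither its distance from $\omega^{W_SO}$ nor its weighted $2$-norm. So there is a function $g$ of $w_S$ with
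$$\mathbb E_q\|f_S-g\|_1\le\epsilon,\qquad\mathbb E_q\|g\|_\omega^2\le2^{d_S}.$$
Now $\Delta_Sf=\Delta_S(f_S-g)+\Delta_Sg$, and the first term contributes at most $2^{|S|}\epsilon$.

The operator $\langle\Delta_Sg\rangle$ is an average of $n_S$ terms. Given two of them, the first involves a sample that the second does not, and averaging over that sample makes the first vanish. The terms are thus orthogonal in expectation, for the inner product of $\|\cdot\|_\omega$. Each has second moment at most $2^{d_S}$, because $\Delta_S$ is an orthogonal projection in $L^2(q)$. Hence $\mathbb E\|\langle\Delta_Sg\rangle\|_1\le\sqrt{2^{d_S}/n_S}$. ∎

## Appendix B. Simultaneous Decoding for Theorem 1

### A. Decoding from the Gram Matrix

Let $\mathcal B=[L_1]\times\dots\times[L_r]$. The *error pattern* of $b,b'\in\mathcal B$ is $S(b,b')=\{i:b_i\ne b_i'\}$.

**Lemma 3.** *For $b\in\mathcal B$ and $\emptyset\ne S\subseteq[r]$, let $\tau_b\ge0$ be operators and $T_b^S$ be tests on $\mathcal H$. Put*
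$$t=\sum_b\operatorname{Tr}\tau_b,\qquad\alpha_S=\sum_b\operatorname{Tr}(I-T_b^S)\tau_b,\qquad\nu=\sum_{b\ne b'}\operatorname{Tr}T_b^{S(b,b')}\tau_{b'} .$$
*There is an isometry $Q:\mathcal H\to\mathcal H\otimes\mathbb C^{\mathcal B}$ such that*
$$\sum_b\big\|Q\sqrt{\tau_b}-\sqrt{\tau_b}\otimes|b\rangle\big\|_2^2\le\nu+\sum_{S\ne\emptyset}2^{|S|+1}\sqrt{t\,\alpha_S}.\tag{14}$$

*Proof.* Define
$$\begin{aligned}
F&=\sum_b\sqrt{\tau_b}\otimes\langle b|,&F_S&=\sum_b(I-T_b^S)\sqrt{\tau_b}\otimes\langle b|,\\
D&=\sum_b\sqrt{\tau_b}\otimes|b\rangle\langle b|,&N&=\sum_{b\ne b'}T_b^{S(b,b')}\sqrt{\tau_{b'}}\otimes|b\rangle\langle b'| .
\end{aligned}$$
The left side of (14) is $\|QF-D\|_2^2$. We have $\|F\|_2^2=t$. Since $T^2\le T$ for every test, we also have $\|F_S\|_2^2\le\alpha_S$ and $\|N\|_2^2\le\nu$.

In (1), let $\Pi_i$ be the pinching that deletes all blocks $(b,b')$ with $b_i\ne b_i'$. It is an average of unitary conjugations, so it contracts the trace norm of every operator. The map $\Delta_S$ keeps exactly the blocks of pattern $S$. Comparing blocks gives
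$$F^\dagger F=D^2+DN+Z,\qquad Z=\sum_{S\ne\emptyset}\Delta_S(F_S^\dagger F).\tag{15}$$
By Hölder's inequality, $\|Z\|_1\le\sum_{S\ne\emptyset}2^{|S|}\sqrt{t\alpha_S}$.

Take the Hermitian part of (15) and complete the square. With $G=D+N/2$,
$$F^\dagger F-G^\dagger G=\tfrac12(Z+Z^\dagger)-\tfrac14N^\dagger N .$$
Lemma 1 gives an isometry $Q$ with $\|QF-G\|_2^2\le\|Z\|_1+\nu/4$. Consequently
$$\|QF-D\|_2^2\le2\|QF-G\|_2^2+\tfrac12\|N\|_2^2\le2\|Z\|_1+\nu .\qquad∎$$

### B. Tests That Do Not Use $U$

The quantities $h_S$ are conditioned on $U$. However, no party holds $U$, and competing codewords are drawn from the marginals $p_i$. The next lemma bridges this difference by two applications of Markov's inequality. We use the notation of Definitions 3 and 4.

**Lemma 4.** *For $\delta>0$ and $\emptyset\ne S\subseteq[2]$ there are tests $T_w^S$ on $C$ such that*
$$\sum_wp(w)\operatorname{Tr}(I-T_w^S)\rho_w\le2\epsilon+4\delta,\tag{16}$$
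$$\sum_{w_S}q_S(w_S)\,T_w^S\le\delta^{-2}2^{-h_S}I\qquad\text{for every }w_{S^c}.\tag{17}$$

*Proof.* In this proof, expectations are over $(U,W)\sim p$. Put $Z=(U,W_{S^c})$. Since $W_1$ and $W_2$ are independent given $U$, both hypotheses defining $h_S$ give $(U,W)$ the law $p$. The conditional state of $C$ is $\rho_W$ under the first and $\mathbb E[\rho_W|Z]$ under the second. Let $\Lambda=\Lambda_{U,W}$ be the diagonal blocks of an optimal test, and let $\Theta=\mathbb E[\Lambda|Z]$. Then
$$\mathbb E\operatorname{Tr}(I-\Lambda)\rho_W\le\epsilon,\qquad\mathbb E\operatorname{Tr}\Theta\rho_W=2^{-h_S}.$$
Let $P$ be the spectral projector of $\Theta$ for eigenvalues at most $2^{-h_S}/\delta$. It is a function of $Z$. Define
$$T_w^S=\mathbf 1\{a(w)\ge\delta\}\;\mathbb E[P\Lambda P\,|\,W=w].$$

Write $\bar P=I-P$ and $\bar\Lambda=I-\Lambda$. Since $\bar P\le\delta2^{h_S}\Theta$, we have $\mathbb E\operatorname{Tr}\bar P\rho_W\le\delta$. Also $\Pr[a(W)<\delta]\le\sum_w\delta q(w)=\delta$. These bounds give (16), because
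$$I-P\Lambda P=\bar P+(I-\bar P)\bar\Lambda(I-\bar P)\le\bar P+2\bar\Lambda+2\bar P\bar\Lambda\bar P\le2\bar\Lambda+3\bar P .$$

For each of the three sets $S$ we have $a(w)=p(w_S|w_{S^c})/q_S(w_S)$. So $a(w)\ge\delta$ implies $q_S(w_S)\le p(w_S|w_{S^c})/\delta$. The left side of (17) is therefore at most
$$\delta^{-1}\mathbb E[P\Lambda P\,|\,w_{S^c}]=\delta^{-1}\mathbb E[P\Theta P\,|\,w_{S^c}]\le\delta^{-2}2^{-h_S}I .\qquad∎$$

## References

[1] I. Bernard and A. Padakandla, "Distributed instrument simulation with quantum side information in the one-shot regime," arXiv:2109.12586.

[2] A. Winter, "'Extrinsic' and 'intrinsic' data in quantum measurements: Asymptotic convex decomposition of positive operator valued measures," *Commun. Math. Phys.*, vol. 244, 2004.

[3] M. M. Wilde, P. Hayden, F. Buscemi, and M.-H. Hsieh, "The information-theoretic costs of simulating quantum measurements," arXiv:1206.4121.

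[4] A. Anshu, R. Jain, and N. A. Warsi, "Convex-split and hypothesis testing approach to one-shot quantum measurement compression and randomness extraction," arXiv:1703.02342.

[5] S. Chakraborty, A. Padakandla, and P. Sen, "Centralised multi link measurement compression with side information," arXiv:2203.16157.

[6] T. A. Atif, M. Heidari, and S. S. Pradhan, "Faithful simulation of distributed quantum measurements with applications in distributed rate-distortion theory," arXiv:1901.06788.

[7] I. Bernard and A. Padakandla, "Efficient one-shot simulation of network instruments and multi-party purity distillation," arXiv:2611.09641.

[8] P. Sen, "Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping," arXiv:2410.17893.

[9] P. Sen, "Unions, intersections and a one-shot quantum joint typicality lemma," arXiv:1806.07278.

[10] M. M. Wilde, "Quantum simultaneous decoding via pretty-good measurements of tilted states," arXiv:2610.15955.

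[11] T. Kubo and H. Nagaoka, "Information-spectrum general formulas for the capacity region of classical-quantum multiple access channels," arXiv:2611.07462.

[12] H.-C. Cheng, L. Gao, and M. Berta, "Quantum broadcast channel simulation via multipartite convex splitting," arXiv preprint, 2023.

[13] P. Colomer and A. Winter, "Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks," arXiv:2304.12114.

[14] H. Barnum and E. Knill, "Reversing quantum dynamics with near-optimal quantum and classical fidelity," *J. Math. Phys.*, vol. 43, 2002.

[15] K. M. R. Audenaert and M. Mosonyi, "Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination," arXiv:1401.7658.

[16] A. Montanaro, "Pretty simple bounds on quantum state discrimination," arXiv:1908.08312.

[17] A. Uhlmann, "The 'transition probability' in the state space of a \*-algebra," *Rep. Math. Phys.*, vol. 9, 1976.

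[18] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, 1970.

[19] M. M. Wilde, *Quantum Information Theory*, 2nd ed. Cambridge University Press, 2017.
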